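# A Variational Principle for the Eigenvalues and Eigenvectors of Generic Block Structured Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elliptic ensemble is solvable because its eigenvalues form a Coulomb gas. No such joint law is known for its block generalisation, which models agents with $M$ internal variables. We show that one explicit function of the eigenvalue and of the internal covariance of the eigenvector nevertheless governs this ensemble. For real Gaussian blocks with any non-degenerate covariance, and under weaker algebraic conditions, we prove three results. The eigenvalues fill the equilibrium droplet of an explicit potential. The internal covariance of every eigenvector is within $O(\sqrt{\log N/N})$ of the minimiser defining that potential. Eigenvalues and eigenvectors jointly obey a large deviation principle, which gives the exponential rate of the probability that a typically stable system is unstable. The minimiser is real analytic throughout the spectrum. Under our conditions, the "inner boundaries" observed by Patil, Aguirre-López and Bouchaud are therefore not transitions of the eigenvector weights.

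## I. Introduction

May's question about the stability of large complex systems [1] is well understood when each agent has a single degree of freedom. The spectrum is then an ellipse [2]. Since the eigenvalues have an explicit joint law [3, 4], one can also compute finer quantities, such as the probability of an instability below the threshold [5].

Patil, Aguirre-López and Bouchaud [6] introduced the corresponding ensemble for $N$ agents with $M$ variables each. It is the real Gaussian matrix $R$ with

$$
\mathbb E R_{ij}^{\alpha\beta}=\delta_{ij}\mu_{\alpha\beta},\qquad
NM\,\mathrm{Cov}\big(R_{ij}^{\alpha\beta},R_{kl}^{\alpha'\beta'}\big)=\Psi_{\alpha\beta}^{\alpha'\beta'}\delta_{ik}\delta_{jl}+\Upsilon_{\alpha\beta}^{\alpha'\beta'}\delta_{il}\delta_{jk}. \tag{1}
$$

They derived equations for the boundary of its spectrum. These equations also hold on curves inside the spectrum, across which the eigenvectors appeared to change structure, and they left the explanation open. In this work we compute the joint statistics of an eigenvalue and its eigenvector. The boundary, the density, the eigenvectors and the probability of outliers all follow from one minimisation.

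Earlier rigorous work mostly uses the matrix Dyson equation. It confines the spectrum of Kronecker matrices [7] and gives local laws for correlated circular ensembles [8]. For polynomials in random matrices, convergence of the eigenvalue distribution was proved in [9, 10], and convergence of the spectrum in [10]. Formulas for limiting determinants, related to our function $U$ below, appear in [10, 11]. The novelty of our Theorem 2 thus lies in the potential and in the proof, which needs no bound on small singular values.

Our counting of invariant planes goes back to [4]. Laws of eigenvector weights have been computed for two coupled Ginibre matrices [12] and, by the Kac–Rice formula, for complex block band matrices [13]. Large deviations of the top eigenvalue of structured matrices were studied in the Hermitian case [14]. To our knowledge, Theorems 1(c) and 3 are the first results of their kind for general $\mu,\Psi,\Upsilon$.

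Section II states the theorems and treats simple cases. Section III applies them to inner boundaries. The proofs are in the appendices.

## II. Methods

### A. Assumptions

Factorising the covariances $(\Psi\pm\Upsilon)/2M$, we write

$$
R=\mu\otimes1+\delta R,\qquad \delta R=\sum_{k=1}^nA_k\otimes X_k .
$$

The $A_k$ are real $M\times M$ matrices. The $X_k=\epsilon_kX_k^T$, with $\epsilon_k=\pm1$, are independent centred Gaussian matrices with covariance $(\delta_{ii'}\delta_{jj'}+\epsilon_k\delta_{ij'}\delta_{ji'})/N$. Put $a_k=\sqrt{\epsilon_k}A_k$ and $a_0=z-\mu$, and define

$$
\Phi(\varrho)=\sum a_k\varrho a_k^*,\qquad \Phi^*(\varrho)=\sum a_k^*\varrho a_k,\qquad S(q)=\sum a_kqa_k .
$$

Sums run over $k\ge1$ unless stated otherwise. The map $\Phi$ encodes $\Psi$, and $S$ encodes $\Upsilon$. We always assume the following.

**(N)** No nonzero real matrix $p$ makes $(p\otimes1)\delta R$ or $\delta R(p\otimes1)$ almost surely symmetric, or almost surely antisymmetric.

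We call $z\in\mathbb C$ **regular** if two conditions hold.

- **(R1)** $\dim\sum_{k\ge0}a_kW>\dim W$ for every subspace $0\neq W\subsetneq\mathbb C^M$.
- **(R2)** If $a_kK=K'a_k$ for all $k\ge1$, and $(\bar z-\mu)K-K'(z-\mu)$ is scalar, then $K$ is scalar.

The first excludes a block triangular form of $z-R$. The second excludes an extra symmetry between $z$ and $\bar z$. Regular points form an open set.

Suppose that the covariance is non-degenerate, meaning $\Psi\pm\Upsilon>0$. Then the $A_k$ of each sign span all matrices, so (N) holds and every point is regular, whatever $\mu$ is.

### B. Eigenvalues and eigenvectors for $N\to\infty$

A unit vector $\psi=(\psi_1,\dots,\psi_N)$, with $\psi_i\in\mathbb C^M$, has the **profile** $\varrho(\psi)=\sum_i\psi_i\psi_i^*$. Its diagonal entries are the weights of $\psi$ on the $M$ variables.

For Hermitian $\varrho>0$ and $Y\ge\Phi(\varrho)$, set

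$$
\begin{aligned}
\mathcal E&=\max_{q\in\mathbb C^{M\times M}}\Big\{2\,\mathrm{Re\,Tr}\,qa_0-\mathrm{Re\,Tr}\,qS(q)-\mathrm{Tr}\,\varrho^{-1}qYq^*\Big\},\\
J_z(\varrho,Y)&=\mathcal E+\log\det Y-\log\det\varrho-M .
\end{aligned}\tag{2}
$$

The maximum is that of a concave quadratic, so $\mathcal E$ is a rational function. Our main objects are

$$
F_z(\varrho)=J_z(\varrho,\Phi(\varrho)),\qquad V(z)=\inf_\varrho F_z(\varrho),\qquad U(z)=\inf_{\varrho,\;Y\ge\Phi(\varrho)}J_z(\varrho,Y). \tag{3}
$$

By scale invariance we may take $\mathrm{Tr}\,\varrho=1$. Clearly $U\le V$. Let $\Sigma=\{U=V\}$.

Up to transposing $q$, the boundary equations of [6] are

$$
q^{-1}=z-\mu-S(q) \tag{4}
$$

and the requirement that $1$ be an eigenvalue of $\varrho\mapsto q\Phi(\varrho)q^*$. Write $r(q)$ for the spectral radius of this map.

**Theorem 1.** *Assume (N).*

*(a) A regular point lies outside $\Sigma$ if and only if (4) has a solution with $r(q)<1$. At a regular point of $\partial\Sigma$, it has a solution with $r(q)=1$.*

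*(b) On an open set $\Omega$ containing all regular points of $\Sigma$, the function $F_z$ has a unique minimiser $\rho(z)>0$ of trace one. Both $\rho$ and $V$ are real analytic on $\Omega$.*

*(c) Let $\mathcal K$ be a compact set of regular points, and let $D>0$. There is $C$ such that, for large $N$, the following holds with probability at least $1-N^{-D}$. Every eigenvalue $z\in\mathcal K$ of $R$ lies in $\Omega$, and its unit eigenvector $\psi$ satisfies*

$$
V(z)-U(z)\le C\,\frac{\log N}{N},\qquad \|\varrho(\psi)-\rho(z)\|\le C\sqrt{\frac{\log N}{N}} .
$$

**Theorem 2.** *Assume (N) and that every point is regular. Almost surely, the spectrum of $R$ converges to $\Sigma$ in Hausdorff distance, and the eigenvalue distribution converges weakly to*

$$
d\nu=\frac{\Delta V}{4\pi M}\,\mathbf 1_\Sigma\,d^2z .
$$

*This is the probability measure minimising $\int V\,d\nu-M\iint\log|z-w|\,d\nu(z)\,d\nu(w)$.*

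For fixed $\varrho$, the function $F_z(\varrho)$ is quadratic in $z$. The confining potential $V$ is therefore a lower envelope of elliptic potentials, and the eigenvector selects the member of the family that attains it.

### C. Outliers

A real eigenvalue $z$ gives an invariant line ($m=1$), and a non-real one gives a real invariant plane ($m=2$). An orthonormal frame $\Xi$ of this subspace satisfies $R\Xi=\Xi B$, where $B$ is a real $m\times m$ matrix with eigenvalue $z$.

Put $d=mM$ and arrange $\Xi$ as a $d\times N$ matrix $\psi$, with one column per agent. Let $\mathcal G=\psi\psi^T$. We call $(B,\mathcal G)$ a **mode** of $R$. The $M\times M$ blocks of $\mathcal G$ have traces $\delta_{ab}$. Let $\mathcal M$ be the space of all pairs of this form with $\mathcal G>0$, for $m=1,2$.

Define $F_B(\mathcal G)$ by (2) and (3), replacing $M$, $a_0$, $a_k$ by $d$, $B^T\otimes1-1\otimes\mu$, $1_m\otimes a_k$. The rate function is

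$$
\mathcal I(B,\mathcal G)=\tfrac12\big[F_B(\mathcal G)-mU(z)\big].
$$

**Theorem 3.** *Assume (N).*

*(a) For each compact set $\mathcal K$ of regular points there is $C$ such that, for large $N$, almost surely all modes with $z\in\mathcal K$ lie in $\mathcal M$, and for all $t\ge0$,*

$$
\mathbb P(\text{some mode has }z\in\mathcal K\text{ and }\mathcal I\ge t)\le N^Ce^{-(N-C)t}.
$$

*(b) If every point is regular, then for every nonempty open set $\mathcal O\subset\mathcal M$,*

$$
\lim_{N\to\infty}\frac1N\log\mathbb P(R\text{ has a mode in }\mathcal O)=-\inf_{\mathcal O}\mathcal I .
$$

*In particular, $R$ has an eigenvalue with positive real part with probability $\exp\big(-N\inf_{\mathrm{Re}\,z>0}\mathcal I+o(N)\big)$.*

### D. Analytical solutions in simple cases

For $M=1$, $\mu=0$, $\Psi=1$ and $\Upsilon=\tau$, condition (N) says $|\tau|<1$. We recover the elliptic potential

$$
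V(x+iy)=\frac{x^2}{1+\tau}+\frac{y^2}{1-\tau}-1 .
$$

At $\tau=0$, a real outlier at $x>1$ has the familiar rate $\frac12(x^2-1)-\log x$.

For any $M$ and $\Upsilon=0$,

$$
F_z(\varrho)=\mathrm{Tr}\big[\Phi(\varrho)^{-1}a_0\varrho a_0^*\big]+\log\frac{\det\Phi(\varrho)}{\det\varrho}-M. \tag{5}
$$

Apart from the term $2\log|\det a_0|$, this is the relative entropy between complex Gaussian laws with covariances $a_0\varrho a_0^*$ and $\Phi(\varrho)$. The eigenvector thus makes the two sides of $(z-\mu)\psi=\delta R\,\psi$ as statistically alike as possible.

## III. Results

### A. Inner boundaries

The equations of [6] hold whenever *some* eigenvalue of $q\Phi(\cdot)q^*$ equals one. By Theorem 1, the true boundary requires the *spectral radius* to equal one. Across all other solution curves in the regular part of $\Sigma$, the limiting profile is analytic and has full rank. Under the assumptions of Theorem 2, the density is analytic there too.

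This applies to the constant-correlation ensemble in Fig. 1 of [6] whenever its covariance is non-degenerate. In the notation used there, this means $\tau<1$ and $1-\tau+M^2(\tau-|\gamma|)>0$.

### B. Two-island Lotka–Volterra

Consider the Gaussian ensemble that [6] obtains for two islands after rotation, with independent couplings. Let the abundances be $x,y>0$ with $x\ne y$, and let $0<\tau_1<1$. Set

$$
A=\begin{pmatrix}x&\tau_1x\\ \tau_1y&y\end{pmatrix},\qquad E=\mathrm{diag}(x+\tau_1y,\;y+\tau_1x).
$$

The coefficients with $\epsilon_k=1$ span $\{A,E\}$, and those with $\epsilon_k=-1$ span $\{A\}$. The covariance is degenerate, but (N) holds because $A$ is invertible.

A line $\mathbb Cw$ violating (R1) is one of at most two eigenlines of $E^{-1}A$. If it did so for two values of $z$, then $w$, $Ew$ and $Aw$ would be parallel, which is impossible.

A violation of (R2) can be reduced to $K=E^{-1}A$, $K'=AE^{-1}$. The $(1,2)$ entry then prescribes $\bar z/E_{11}-z/E_{22}$, which determines $z$.

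So all but at most three points are regular. There is no curve across which the limiting eigenvectors localise on one island.

### C. How an inner boundary becomes sharp

The theory also shows how an apparent transition can arise. Take $M=2$, $\mu=0$ and independent entries with variances $s_{\alpha\beta}/N>0$, where $s_{11}<s_{22}$ and $\det s>0$. The boundary equations give two circles, whose squared radii are the eigenvalues of $s$.

By uniqueness and symmetry, $\rho(z)$ is proportional to $\mathrm{diag}(1,t)$ on $\Sigma$. By (5), $t$ minimises

$$
\phi(s_{11}+s_{12}t)+\phi(s_{22}+s_{21}/t),\qquad \phi(v)=\log v+|z|^2/v .
$$

Fix $|z|^2\le s_{22}$ and let $s_{21}\to0$. The second term is at least $\phi(s_{22})$, and tends to this value for each $t>0$. Hence

$$
t(z)\longrightarrow\frac{\max(|z|^2-s_{11},\,0)}{s_{12}} .
$$

In this limit the eigenvectors live on one island inside the inner circle and on both outside it, which is the behaviour described in [6]. Any feedback $s_{21}>0$ turns the transition into an analytic crossover.

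## IV. Discussion

A generic block ensemble has an effective confining potential, obtained by optimising over the internal structure of the eigenvector. We do not claim that the joint law at finite $N$ is a Coulomb gas.

Our proofs use Gaussian entries, condition (N) and regularity. We have not treated symmetric disorder or reducible ensembles, nor identified the limiting law of the fluctuations of the profile. It would also be interesting to know when the minimiser of $\mathcal I$ jumps outside the spectrum, since the most likely route to instability would then change abruptly.

## Appendix A: The variational problem

Matrix norms are Hilbert–Schmidt norms. Positive constants $c,C$ may change from line to line. They are uniform on compact sets of regular points, and under small changes of the $A_k$.

### 1. Compactness

Condition (N) implies that each of the systems

$$
pa_k=a_k^*p'\quad(k\ge1),\qquad\qquad a_kp=p'a_k^*\quad(k\ge1) \tag{A1}
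$$

has only the zero solution. Indeed, for the first system, both $p-p'^*$ and $i(p+p'^*)$ make every $a_k$ anti-Hermitian by left multiplication. Their real and imaginary parts vanish by (N). The second system is similar. Working block by block, the same holds for $1_m\otimes a_k$. In particular, $\Phi$ and $\Phi^*$ preserve positive definiteness.

Write $Y=\Phi(\varrho)+Z$ with $Z\ge0$, and $p=\varrho^{-1}q$. The quadratic form subtracted in (2) is

$$
\mathcal Q(q)=\tfrac12\sum\big\|\varrho^{1/2}(pa_k+a_k^*p^*)\varrho^{1/2}\big\|^2+\mathrm{Tr}\,\varrho^{-1}qZq^* . \tag{A2}
$$

It is positive definite by (A1), so $J$ is real analytic.

We also have $\mathcal Q(q)\le2\,\mathrm{Tr}\,\varrho^{-1}qYq^*$. Put $\hat\Phi_z(\varrho)=\Phi(\varrho)+\frac14a_0\varrho a_0^*$. Using $\log\det(1+P)\le\mathrm{Tr}\,P$ for $P\geq0$, we get

$$
\mathcal E\ge\tfrac12\mathrm{Tr}\,Y^{-1}a_0\varrho a_0^*,\qquad
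J\ge\tfrac12\mathcal E+\log\frac{\det(\hat\Phi_z(\varrho)+Z)}{\det\varrho}-M. \tag{A3}
$$

The next step is standard in operator scaling [15]. By (R1), $\hat\Phi_z$ maps a projection of rank $0<j<M$ to a matrix of rank at least $j+1$. Order eigenvalues decreasingly. Compactness gives $\lambda_{j+1}(\hat\Phi_z(\varrho))\ge c\lambda_j(\varrho)$ and $\lambda_1(\hat\Phi_z(\varrho))\ge c\lambda_1(\varrho)$. With $\kappa=\lambda_1/\lambda_M$, it follows that

$$
\det\hat\Phi_z(\varrho)\ge c\,\kappa(\varrho)\det\varrho . \tag{A4}
$$

Thus both infima in (3) are attained, and the minimisers with $\mathrm{Tr}\,\varrho=1$ stay in a compact set. In particular, $U$ and $V$ are locally Lipschitz on the regular set.

### 2. The minimisers of $J$

At a minimiser, let $q$ attain the maximum in (2). Put $\ell=a_0-S(q)$ and $\sigma=\partial_YJ=Y^{-1}-q^*\varrho^{-1}q$. Optimality in $Z$ gives $\sigma\ge0$ and $\sigma Z=0$. Moreover,

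$$
\ell\varrho=Yq^*,\qquad \ell q+Y\sigma=1,\qquad q\ell+\varrho\Phi^*(\sigma)=1,\qquad \sigma\ell=q^*\Phi^*(\sigma). \tag{A5}
$$

The first equation is stationarity in $q$, and the second restates the definition of $\sigma$. The third is stationarity in $\varrho$ at fixed $Z$. The fourth follows from the others.

Let $W=\ker\Phi^*(\sigma)=\ker(1-q\ell)$ and $W'=\ker\sigma=\ker(1-\ell q)$. The matrices $\ell$ and $q$ are inverse bijections between these spaces. Since $\sigma\ge0$, we have $a_kW\subset W'$ for $k\ge1$. The same then holds for $a_0=\ell+S(q)$. By (R1), only two cases are possible.

- **Case $\sigma>0$.** Then $Z=0$, so $z\in\Sigma$.
- **Case $\sigma=0$.** Then $q$ solves (4), and $\varrho=q\Phi(\varrho)q^*+qZq^*$.

For any solution of (4), put $T_k=qa_k$. Since $qa_0=1+\sum T_k^2$, condition (R1) shows that the $T_k$ have no nontrivial common invariant subspace. By the Perron–Frobenius theorem for positive maps [16], $r(q)$ is then a simple eigenvalue of $\varrho\mapsto\sum T_k\varrho T_k^*$ and of its adjoint, with eigenvectors $\varrho_0>0$ and $Y_0>0$.

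In the second case, pairing with $Y_0$ gives $r(q)\le1$, with equality exactly when $Z=0$. Substituting in (2) gives

$$
U(z)=-2\log|\det q|+\mathrm{Re\,Tr}\,qS(q). \tag{A6}
$$

### 3. Uniqueness and proof of Theorem 1(a)

Let $h_k=\begin{pmatrix}0&a_k\\a_k^*&0\end{pmatrix}$ for $k\ge0$, and $\mathcal S(H)=\sum h_kHh_k$. To a minimiser with $\sigma>0$ we attach

$$
H=\begin{pmatrix}i\sigma&q^*\\q&i\varrho\end{pmatrix},\qquad \Pi=\mathrm{diag}(\sigma,\varrho).
$$

To any solution of (4) with $r(q)\le1$ we attach the same $H$ with zero diagonal blocks, and $\Pi=\mathrm{diag}(q^*Y_0q,\varrho_0)$. In both cases $\Pi>0$ and

$$
H^{-1}=h_0-\mathcal S(H),\qquad H\mathcal S(\Pi)H^*\le\Pi,\qquad H^*\mathcal S(\Pi)H\le\Pi. \tag{A7}
$$

In the first case the equation is (A5), and its imaginary part gives the inequalities, with equality. In the second case both left sides equal $r(q)\Pi$.

**Lemma A.** *For two such matrices $H_1,H_2$, every solution of $\Delta=H_1\mathcal S(\Delta)H_2$ has the form $\mathrm{diag}(\alpha,\beta)\Pi_2$ with scalars $\alpha,\beta$.*

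*Proof.* We use an equality argument familiar from finitely correlated states [17]. Put $P=\Delta\Pi_2^{-1}$ and expand

$$
\sum\big\|\mathcal S(\Pi_1)^{1/2}\,(H_1h_kP-PH_2^*h_k)\,\Pi_2^{1/2}\big\|^2 .
$$

By (A7), each of the two sums of squares is at most $\mathrm{Tr}\,\mathcal S(\Pi_1)P\Pi_2P^*$. By the hypothesis, the cross terms equal $-2$ times this quantity. So $H_1h_kP=PH_2^*h_k$ for $k\ge1$. The identity $Hh_0=1+\sum(Hh_k)^2$, valid for $H_1$ and $H_2^*$, extends this to $k=0$.

Thus $h_kP=P'h_k$ for all $k\geq0$, with $P'=H_1^{-1}PH_2^*$. The off-diagonal blocks of $P$ and $P'$ vanish by (A1). The diagonal blocks give, after taking adjoints if necessary, relations $a_kK=K'a_k$ for $k\ge0$.

Such a $K$ is scalar. Otherwise, choose an eigenvalue $t$ of $K$ and apply (R1) to the kernel and to the range of $K-t$. The nullity and rank of $K'-t$ would sum to more than $M$. Finally $K'=K$, since the ranges of the $a_k$ span $\mathbb C^M$. ∎

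By (A7), the lemma applies to $\Delta=H_1-H_2$. So all minimisers, and all solutions of (4) with $r(q)\le1$, share the same $q$. By (A5), $q$ determines which case occurs. Now $z\in\Sigma$ exactly when some minimiser has $Z=0$, and this proves the first claim of Theorem 1(a).

At a point of $\partial\Sigma$, a limit of minimisers from outside has $\sigma=0$. Hence $r(q)=1$ there.

On $\Sigma$, the minimiser $\varrho$ is unique up to scale. This follows from Lemma A when $\sigma>0$, and from Perron–Frobenius when $\sigma=0$.

### 4. Proof of Theorem 1(b)

Let $z\in\Sigma$ be regular, and let $\dot\varrho$ lie in the kernel of the Hessian of $F_z$ at its minimum. With $Y=\Phi(\varrho)$, equations (A5) then hold to first order in the direction $\dot\varrho$. We claim that $\dot\varrho$ is proportional to $\varrho$.

If $\sigma>0$, then $\dot H=H\mathcal S(\dot H)H$, and Lemma A proves the claim.

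If $\sigma=0$, the last equation in (A5) gives $\dot\sigma=q^*\Phi^*(\dot\sigma)q$. Hence $\Phi^*(\dot\sigma)=tY_0$ for some real $t$. Put $D=\dot qq^{-1}$ and $D'=\sum T_kDT_k$. Change basis so that $Y_0=1$, that is, $\sum T_k^*T_k=1$. The first and third equations give

$$
D'=D+t\varrho,\qquad \dot\varrho-\sum T_k\dot\varrho T_k^*=D\varrho+\varrho D^*+t\varrho^2 .
$$

The left side of the second identity has zero trace, which implies $\|D'\|=\|D\|$. Therefore

$$
\sum\|T_kD-D'T_k^*\|^2=\|D\|^2-\|D'\|^2=0 .
$$

By (A1), $D=D'=0$, and so $t=0$. Perron–Frobenius now proves the claim.

The trace-one minimiser is thus unique and non-degenerate. Compactness and the analytic implicit function theorem give Theorem 1(b). They also give, locally uniformly in $\Omega$ and for $\mathrm{Tr}\,\varrho=1$,

$$
F_z(\varrho)-V(z)\ge c\,\|\varrho-\rho(z)\|^2 . \tag{A8}
$$

### 5. The function $U$ is subharmonic

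Take a closed disc of regular points. On its boundary, choose piecewise constant pairs $(\varrho,Y)$ that minimise $J_z$ to within $\varepsilon$.

The Wiener–Masani theorem [18] states that a positive matrix function on a circle, bounded above and below, equals $PP^*$, where $P$ and $P^{-1}$ are bounded and holomorphic inside. Write $\varrho=PP^*$ and $Y=LL^*$ in this way, and use these formulas to extend $\varrho$ and $Y$ to the disc.

The row $(L^{-1}a_kP)_{k\ge1}$ is a contraction on the circle, hence also inside. So $Y\ge\Phi(\varrho)$ at the centre.

For constant $\tilde q$, substitute $q=P\tilde qL^{-1}$ in (2) without maximising. The resulting expression for $J$ is a bounded harmonic function of $z$. Choose $\tilde q$ to be optimal at the centre. The value of $U$ at the centre is then at most its boundary average plus $\varepsilon$.

### 6. Modes

**Lemma B.** *Let $(B,\mathcal G)\in\mathcal M$ have a regular eigenvalue $z$, and let $\varrho$ be the profile of the corresponding unit eigenvector. Then*

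$$
2\,\mathcal I(B,\mathcal G)\ge F_z(\varrho)-U(z)\ge0,\qquad
\frac{\det\hat\Phi_B(\mathcal G)}{\det\mathcal G}\ge c\,(\det\mathcal G)^{-1/d}. \tag{A9}
$$

*Proof.* For $m=1$ this follows from the definitions and (A4).

For $m=2$, change the frame by a complex unitary so that its second vector is the eigenvector. The coefficients become upper triangular. Their diagonal blocks are those of $\bar z$ and $z$, and the only off-diagonal block is a scalar $\beta$ in the constant coefficient. Write

$$
\mathcal G=\begin{pmatrix}1&K\\0&1\end{pmatrix}\begin{pmatrix}\varrho'&0\\0&\varrho\end{pmatrix}\begin{pmatrix}1&K\\0&1\end{pmatrix}^* .
$$

Orthonormality gives $\mathrm{Tr}\,\varrho=1$, $\mathrm{Tr}\,K\varrho=0$ and $\mathrm{Tr}\,K\varrho K^*=1-\mathrm{Tr}\,\varrho'$.

Formula (2) is invariant under changes of basis of determinant one on either side of the coefficients. Unipotent triangular changes bring $\mathcal G$ to $\mathrm{diag}(\varrho',\varrho)$ and $\Phi(\mathcal G)$ to $\mathrm{diag}(Y',\Phi(\varrho))$, with $Y'\ge\Phi(\varrho')$. Restricting the maximum to block diagonal $q$ gives

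$$
F_B(\mathcal G)\ge J_{\bar z}(\varrho',Y')+F_z(\varrho).
$$

Since $U(\bar z)=U(z)$, the first inequality follows.

Similarly, a Schur complement gives

$$
\det\hat\Phi_B(\mathcal G)=\det\hat\Phi_z(\varrho)\,\det\big(\hat\Phi_{\bar z}(\varrho')+\Theta\big),\qquad \Theta=\sum_{k\ge0}e_k\varrho e_k^* .
$$

Here, for some $K'$, we have $e_k=a_kK-K'a_k$ when $k\ge1$, and $2e_0=(\bar z-\mu)K+\beta-K'(z-\mu)$. By (R2), the linear map $(K,K',\beta)\mapsto(e_k)$ has a one-dimensional kernel, on which $K$ is scalar. Compactness in $z$ gives

$$
\mathrm{Tr}\,\Theta\ge c\lambda_M(\varrho)\min_{t\in\mathbb C}\|K-t\|^2\ge c\lambda_M(\varrho)(1-\mathrm{Tr}\,\varrho').
$$

Now use (A4) and $\det(P+\Theta)\ge(1+\mathrm{Tr}\,\Theta/\lambda_1(P))\det P$. The ratio in (A9) is at least

$$
c\,\kappa(\varrho')\Big[\kappa(\varrho)+\frac{1-\mathrm{Tr}\,\varrho'}{\mathrm{Tr}\,\varrho'}\Big]\ge\frac{c}{\min(\lambda_M(\varrho),\lambda_M(\varrho'))}\ge c\,(\det\mathcal G)^{-1/d}.\qquad∎
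$$

Combining the lemma with (A3), and using that the frame is orthonormal, we obtain

$$
\mathcal I\ge c\,\big(\mathcal E+\|B\|^2-\log\det\mathcal G\big)-C. \tag{A10}
$$

## Appendix B: Spectrum computations

### 1. Two Gaussian facts

Let $f$ be a polynomial of degree at most $j$ in a standard Gaussian vector $\zeta\in\mathbb R^s$. For every $\xi\in\mathbb R^s$,

$$
|f(\xi)|\le C_j\,(1+s+|\xi|)^{C_j}\,\mathbb E|f(\zeta)|. \tag{B1}
$$

To see this, expand $f$ in its at most $(s+1)^j$ Hermite terms and apply Cauchy–Schwarz. Then use $\|f\|_2\le C_j\|f\|_1$, which holds for Gaussian polynomials in any dimension [19].

For a real $d\times N$ matrix $\psi$, put

$$
\mathcal L\psi=b_0\psi-\sum b_k\psi X_k^T,\qquad b_0=B^T\otimes1-1\otimes\mu,\quad b_k=1_m\otimes A_k .
$$

The equation $R\Xi=\Xi B$ reads $\mathcal L\psi=0$. Suppose $\mathcal G=\psi\psi^T>0$. Let $\eta$ be independent noise with independent $\mathcal N(0,Z/N)$ columns, where $Z\ge0$. We compute the density $p_\psi$ of $\mathcal L\psi+\eta$ at zero.

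By orthogonal invariance, take $\psi=(\mathcal G^{1/2},0)$. The last $N-d$ columns of $\mathcal L\psi+\eta$ are independent and centred, with covariance $Y/N$, where $Y=\Phi(\mathcal G)+Z$.

The first $d$ columns are independent of these. After right multiplication by $\mathcal G^{-1/2}$ they have mean $b_0$, and their trace against a real matrix $q$ has variance $\mathcal Q(q)/N$. They therefore contribute the factor $e^{-N\mathcal E/2}$. Here we use that, for real data, the maximum in (2) is attained at a real $q$.

Lebesgue measure $d\psi$ projects to $\pi^{dN/2}\Gamma_d(N/2)^{-1}(\det\mathcal G)^{(N-d-1)/2}d\mathcal G$, where $\Gamma_d$ is the multivariate Gamma function. Hence $p_\psi\,d\psi$ projects to

$$
C_N\,w\,e^{-NJ_B(\mathcal G,Y)/2}\,d\mathcal G,\qquad
C_N=\frac{(N/2e)^{dN/2}}{\Gamma_d(N/2)},\quad
w=\frac{(\det Y)^{d/2}}{(\det\mathcal G)^{d+1/2}(\det\mathcal Q)^{1/2}}. \tag{B2}
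$$

By Stirling's formula, $N^{-C}\le C_N\le N^C$. For bounded $\mathcal G$ and $Z$, (A2) gives $w\le C(\det\mathcal G)^{-C}$.

Conditioning on $\mathcal L\psi+\eta=0$ affects only the first $d$ rows and columns of the $X_k$. Let $\zeta$ be their $O(N)$ standard Gaussian coordinates. Conditionally, $\zeta$ is Gaussian, with covariance at most $1$ and with mean of squared norm at most $N\mathcal E$.

These entries contribute a matrix of rank at most $2dM$ to $R$. So $\det(R-z)$ has degree at most $2dM$ in $\zeta$, *independently of $N$*. By (B1), conditioning changes its moments only by polynomial factors in the two situations below.

### 2. The mean square determinant

**Lemma C.** *Uniformly on compact sets of regular points, $\mathbb E|\det(R-z)|^2\le N^Ce^{NU(z)}$.*

*Proof.* Take $m=2$, and let $B$ be the real matrix of multiplication by $z$. Then $\det\mathcal L=|\det(R-z)|^2$.

Let $(\varrho,Z_*)$ minimise $J_z$. In an eigenbasis of $B$, the matrices $\varrho\oplus\bar\varrho$ and $Z_*\oplus\bar Z_*$ represent real matrices $\mathcal G_0$ and $Z_0$. At these, $J_B=2U(z)$, because the off-diagonal blocks of $q$ decouple in (2) and have no linear term.

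Take $Z=Z_0+N^{-1}$, and let $\gamma$ be the density of $\eta$. A change of variables gives

$$
1\ge\int\mathbb E\big[|\det\mathcal L|\,\gamma(\mathcal L\psi)\big]\,d\psi
=\int\mathbb E\big[|\det\mathcal L|\;\big|\;\mathcal L\psi+\eta=0\big]\,p_\psi\,d\psi .
$$

Restrict the integral to $\|\mathcal G-\mathcal G_0\|\le1/N$. By (B2), this region has $p_\psi\,d\psi$-mass at least $N^{-C}e^{-NU(z)}$.

Since $Z\ge1/N$, the conditional covariance of $\zeta$ is at least $c/N$ there. Freeze the other entries, apply (B1) to the conditional law of $\zeta$, and average the evaluation point over the unconditional law. This yields

$$
\mathbb E|\det\mathcal L|\le N^C\,\mathbb E\big[|\det\mathcal L|\;\big|\;\mathcal L\psi+\eta=0\big],
$$

and the lemma follows. ∎

### 3. Counting modes: Theorems 3(a) and 1(c)

We first exclude singular $\mathcal G$. Suppose that a mode with regular $z$ has rank $j<d$. Then $\hat\Phi_B(\mathcal G)$ has rank greater than $j$. Otherwise the ratio in (A9) would stay bounded at $(1-\varepsilon)\mathcal G+\varepsilon/M$ as $\varepsilon\to0$.

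The equation $\mathcal L\psi=0$ puts the range of $b_0\psi$ inside that of $\Phi(\mathcal G)$. So $\Phi(\mathcal G)$ also has rank greater than $j$, and the equation imposes at least $(j+1)(N-j)$ independent linear conditions on the $X_k$. The pairs $(\psi,B)$ of rank $j$ have only $jN+O(1)$ parameters. For large $N$, such modes therefore occur on a semialgebraic set of positive codimension, which has probability zero.

Invariant subspaces are the zeros of the Gaussian vector field $(1-\Xi\Xi^T)R\Xi$ on the Grassmannian. This field is non-degenerate where $\mathcal G>0$. At a zero, its derivative is $\delta\mapsto R'\delta-\delta B$, where $R'$ is the map induced by $R$ on the quotient. The Jacobian is $|\det(R'-z)|^m$. By Sard's theorem it is almost surely nonzero at all these zeros, so the eigenvalues concerned are simple.

Apply the Kac–Rice formula [20], condition on $B$, and use (B2) with $Z=0$. For any orthogonally invariant weight $f\ge0$,

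$$
\mathbb E\sum_{\text{modes}}f=c_mC_N\int w\,e^{-NF_B(\mathcal G)/2}\;\mathbb E\big[f\,|\det(R'-z)|^m\;\big|\;\mathcal L\psi=0\big]\,dB\,d\mathcal G. \tag{B3}
$$

Here $m$ is fixed and $c_m$ does not depend on $N$. Each subspace is counted once, averaged over its frames.

One of the circles of radius $1/N$ and $3/N$ about $z$ stays at distance at least $1/N$ from the eigenvalues of $B$. By subharmonicity, $|\det(R'-z)|^2$ is at most $N^4$ times the average of $|\det(R-z')|^2$ on that circle.

Now apply (B1) to the unconditional law of $\zeta$, and average the evaluation point over the conditional law. Lemma C and the Lipschitz continuity of $U$ give

$$
\mathbb E\big[|\det(R'-z)|^m\;\big|\;\mathcal L\psi=0\big]\le N^C(1+\mathcal E)^Ce^{NmU(z)/2}.
$$

So the expected density of modes is at most $N^Cw(1+\mathcal E)^Ce^{-N\mathcal I}$. By (A10), there is a constant $C_1$ such that

$$
\int_{z\in\mathcal K}w\,(1+\mathcal E)^Ce^{-C_1\mathcal I}\,dB\,d\mathcal G<\infty. \tag{B4}
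$$

This proves Theorem 3(a).

Take $t=C\log N/N$ with $C$ large. By (A9), with probability at least $1-N^{-D}$, all eigenpairs with $z\in\mathcal K$ satisfy

$$
\big[F_z(\varrho(\psi))-V(z)\big]+\big[V(z)-U(z)\big]\le2t .
$$

Both brackets are nonnegative, and $V-U\ge c$ on $\mathcal K\setminus\Omega$. Theorem 1(c) now follows from (A8).

### 4. Proof of Theorem 2

From now on every point is regular. For large $|z|$, the contraction principle gives a solution $q=z^{-1}+O(|z|^{-2})$ of (4). Thus $\Sigma$ is compact, and $U=2M\log|z|+o(1)$ by (A6).

The operator norm of $R$ exceeds a large constant $L$ with probability at most $e^{-cNL^2}$. We may therefore work in a fixed disc.

Let $u_N=N^{-1}\log|\det(R-z)|^2$. By the Borel–Cantelli lemma, two bounds hold almost surely for large $N$.

1. On each fixed disc, $\int e^{N(u_N-U)}d^2z\le N^C$. This follows from Lemma C.
2. Every mode has $|\det(R'-z)|^2\ge N^{-C_2}e^{NU(z)}$, for a large constant $C_2$. Indeed, by (B3), (B4) and $\mathcal I\ge0$, the expected number of violations is at most $N^{C-C_2/2}$.

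Let $\nu$ be a subsequential limit of the eigenvalue distributions, and put $u(z)=2M\int\log|z-z'|\,d\nu(z')$. The first bound and Jensen's inequality on small discs give $u\le U$. The second bound and upper semicontinuity of the logarithmic kernel give $u\ge U$ on $\mathrm{supp}\,\nu$.

A logarithmic potential that is continuous on its support is continuous everywhere [21]. Now $U-u$ is subharmonic off the support, by Appendix A.5, and it vanishes on the support and at infinity. The maximum principle gives $u=U$.

Hence the whole sequence converges to $\nu=\Delta U/4\pi M$. Moreover $u_N\to U$ in $L^1_{\rm loc}$, both on $\mathbb C$ and on $\mathbb R$, since $z'\mapsto\log|\cdot-z'|$ is continuous into either space.

By Theorem 1(c), all eigenvalues approach $\Sigma$. Locally, $U$ is a minimum of quadratics with bounded Hessians, so $0\le\Delta U\le C$. The set $\Sigma$ is semialgebraic by Theorem 1(a), so its boundary has zero area. This gives the stated density. The relations $u\le V$ on $\mathbb C$ and $u=V$ on $\mathrm{supp}\,\nu$ are the Frostman conditions, which characterise the energy minimiser [21].

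It remains to prove $\Sigma\subset\mathrm{supp}\,\nu$. Suppose that $U$ is harmonic near $z_0\in\Sigma$.

If $z_0$ is a limit of interior points of $\Sigma$, then the analytic function $V$ is harmonic on the component of $\Omega$ containing $z_0$. There $V-U$ is nonnegative, superharmonic and zero at $z_0$, so it vanishes identically. The component then lies in $\Sigma$, and is both open and compact. This is impossible.

Otherwise $\sigma=0$ at all points near $z_0$, and the unique $q(z)$ is a continuous solution of (4). Lemma A, applied to an off-diagonal $\Delta$, shows that $\delta\mapsto\delta-qS(\delta)q$ is injective. So $q$ is holomorphic. Writing $T_v$ for the product of the $T_k$ along a word $v$, the function

$$
\log r(q(z))=\lim_{j\to\infty}2^{-j}\log\Big\|\sum_{|v|=2^j}T_vT_v^*\Big\|_{\rm op}
$$

is a decreasing limit of subharmonic functions. It attains its maximum $0$ at $z_0$, so it is constant nearby. Then $z_0$ is interior to $\Sigma$, a contradiction.

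### 5. Proof of Theorem 3(b)

The upper bound follows from part (a) and the tail bound on the norm of $R$.

For the lower bound, there are at most $MN$ subspaces to count. It therefore suffices to bound (B3) from below near any given point of $\mathcal O$.

Fix a large $N_0$ such that, at size $N_0$, a non-real mode with $\mathcal G>0$ and simple eigenvalues has positive probability. This is possible by Theorem 2 and Appendix B.3. We claim that, for either $m$ and almost every $(B,\mathcal G)$, some matrix of the ensemble of size $N_0$ has this mode with $\det(R'-z)\ne0$.

To see this, consider the complex solutions $(X,\Xi,B)$ of $R\Xi=\Xi B$ for which $X\mapsto R\Xi$ is onto. They form an affine bundle over an irreducible base, and its real points are Zariski dense. Simplicity of the eigenvalues of $B$, as eigenvalues of $R$, is a Zariski open condition. It holds for the mode above when $m=2$, and for its complex eigenvector when $m=1$. So it holds at almost every real point, which proves the claim.

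At size $N$, condition on $\mathcal L\psi=0$. Split the entries of the $X_k$ into the leading $N_0\times N_0$ corner, the complementary minor, and the entries linking the two. These three groups remain independent. The minor keeps its original law, and the linking entries are a centred Gaussian vector on a subspace.

The determinant has bounded degree in the linking entries. Evaluate (B1) where they vanish. This gives

$$
\mathbb E\big[|\det(R'-z)|^m\;\big|\;\mathcal L\psi=0\big]\ge N^{-C}\;\mathbb E|\det(R_c'-z)|^m\;\mathbb E|\det(\hat R-z)|^m,
$$

where $R_c$ is the conditioned corner and $\hat R$ is the minor.

The corner is Gaussian on a fixed affine space, with fixed mean and covariance proportional to $1/N$. By the claim and (B1), its factor is at least $g(B,\mathcal G)N^{-C}$, with $g>0$ almost everywhere.

The minor belongs to the same ensemble, with the $A_k$ multiplied by $1+O(1/N)$. Our estimates are uniform under this change, which moves $U$ by $O(1/N)$. By Appendix B.4, $N^{-1}\log|\det(\hat R-z)|^2$ therefore converges to $U$ in measure, jointly in the randomness and in $z$, on bounded parts of $\mathbb C$ and of $\mathbb R$.

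On a subset of measure bounded below of any small neighbourhood, the integrand of (B3) is thus at least $e^{-N\mathcal I-o(N)}$. Shrinking the neighbourhood and using the continuity of $\mathcal I$ completes the proof.

## References

1. R. M. May, Nature **238**, 413 (1972).
2. H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988).
3. N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. **67**, 941 (1991).
4. A. Edelman, J. Multivariate Anal. **60**, 203 (1997); A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).
5. G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **118**, e2023719118 (2021).
6. N. Patil, F. Aguirre-López and J.-P. Bouchaud, arXiv:2312.11149.
7. J. Alt, L. Erdős, T. Krüger and Y. Nemish, arXiv:1706.08343.
8. J. Alt and T. Krüger, arXiv:2005.13533.
9. Y. Han, arXiv:2606.01664 and arXiv:2611.20657.
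10. B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, arXiv:2611.12785.
11. T. Mai and R. Speicher, *Fuglede–Kadison determinants of matrix-valued semicircular elements* (2024); V. Kargin, arXiv:2610.15180.
12. M. Disertori and Y. V. Fyodorov, arXiv:2604.23708.
13. Y. Han, arXiv:2612.04018.
14. R. Ducatez, A. Guionnet and J. Husson, *Large deviation principle for the largest eigenvalue of random matrices with a variance profile* (2024); A. Guionnet, J. Husson and J. Reker, preprint on the largest eigenvalue of Gaussian Kronecker matrices (2025).
15. L. Gurvits, J. Comput. System Sci. **69**, 448 (2004); see also V. Kargin, arXiv:2604.23089.
16. D. E. Evans and R. Høegh-Krohn, J. London Math. Soc. **17**, 345 (1978).
17. M. Fannes, B. Nachtergaele and R. F. Werner, Commun. Math. Phys. **144**, 443 (1992).
18. N. Wiener and P. Masani, Acta Math. **98**, 111 (1957).
19. S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997), Ch. 5.
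20. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.
21. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997), Chs. I and II.
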